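\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\lru}{\mathrm{LRU}}
\newcommand{\plfu}{\mathrm{PLFU}}
\newcommand{\roe}{\mathrm{RoE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Counting Proof of the LRU and LFU Bounds\\ for Stochastic Paging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari, Mukherjee, Ren and Sankowski (2024) studied paging when requests are drawn independently from a fixed distribution. Their main theorem bounds the ratio between the expected cost of LRU, or of Perfect LFU, and that of the offline optimum. They deduce a constant ratio for power-law and multi-core power-law distributions of fixed exponent $\alpha$, provided that the number of pages is at least twice the cache size.

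We prove a stronger form of their theorem by two short counting arguments, one for LRU and one for the optimum. The proof has no case distinction and no analysis of random phases, and it lowers their constants from $16$ and $32$ to $12$ and $8$. Under the same condition on the number of pages, it gives the ratios $12(1+2^\alpha)$ for LRU and $8(1+2^\alpha)$ for Perfect LFU in both power-law models, for every $\alpha>0$ and any number of cores.
\end{abstract}

\section{Introduction}
\label{section-intro}
In a typical web or storage workload, a small share of the pages receives most of the requests, and popularity decays roughly as a power of the rank~\cite{breslau}. Simple eviction rules such as \emph{Least-Recently-Used} (LRU) and \emph{Least-Frequently-Used} (LFU) do well on such workloads. Worst-case analysis does not predict this: with a cache of size $k$, no deterministic online algorithm is better than $k$-competitive~\cite{sleator}.

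Mari, Mukherjee, Ren and Sankowski~\cite{mari} offered an explanation for independent, identically distributed requests. Their main theorem bounds the performance of LRU, and hence of an ideal version of LFU called PLFU, by a formula in the page probabilities. The proof estimates how many pages of one random phase were absent from the preceding phase. It conditions on the preceding phase, follows a process of sampling without replacement, and distinguishes two cases. We ask: \emph{can the theorem be proved just by counting requests?} The answer is yes.
\begin{itemize}
\item[-] Up to rounding and an additive constant, LRU pays at most three times the number of requests to pages outside the top $2k/3$. In expectation, the offline optimum pays at least a quarter of the number of requests to pages outside the top $4k/3$. Each fact takes one paragraph to prove.
\item[-] Dividing the two bounds gives the main theorem of~\cite{mari} for LRU (Theorem~1 there), with a smaller constant and a simpler formula. The second bound also gives its companion for PLFU (Theorem~2 there).
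\item[-] With at least $2k$ pages, a term-by-term comparison bounds our formula for all power-law exponents at once. The multi-core case follows by concavity.
\end{itemize}
The paper~\cite{mari} also contains experiments and two additional bounds for PLFU (Theorems~3 and~4 there). These play no role in its constant-ratio results, and we do not revisit them.

\paragraph{The paging problem.}
There are $m$ pages and a cache that holds at most $k\ge1$ of them. A sequence $\sigma$ of requests is served in order, and a page must be in the cache when it is served. A request to an absent page is a \emph{fault}. The cost $\alg(\sigma)$ of an algorithm is the number of times it loads a page, starting from an arbitrary fixed cache. We write $\opt(\sigma)$ for the least cost achievable with $\sigma$ known in advance.

\paragraph{Stochastic input model.}
The sequence $\sigma$ consists of $n$ independent requests, each equal to page $i$ with probability $p_i$, where $p_1\ge\dots\ge p_m$. As in~\cite{mari}, performance is measured by the \emph{ratio-of-expectations}
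\[
\roe(\alg)=\limsup_{n\to\infty}\frac{\E[\alg(\sigma)]}{\E[\opt(\sigma)]}.
\]
For real $x$ and $y$, let $p[x:y]$ be the sum of $p_i$ over the pages $i$ with $x\le i\le y$. We assume nothing about the divisibility of $k$.

\paragraph{Least-Frequently-Used.}
\emph{Perfect LFU} (PLFU), as analysed in~\cite{mari}, keeps the $k$ most probable pages $1,\dots,k$. It serves any other page by swapping it with page $k$ and then swapping back, at cost $2$. Including the initial loads,
\begin{equation}\label{eq-plfu}
\E[\plfu(\sigma)]\le 2n\cdot p[k+1:m]+k.
\end{equation}

\paragraph{Least-Recently-Used.}
On a fault with a full cache, LRU evicts the page whose latest request is oldest. By that time the other $k-1$ cached pages and the incoming page have all been requested more recently. This gives the only property of LRU that we use:
\begin{equation}\label{eq-lru}
\text{\emph{between two faults on the same page, at least $k$ distinct pages are requested.}}
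\end{equation}

\paragraph{Related works.}
Both of our counting arguments have earlier sources. Property~\eqref{eq-lru} and the comparison of LRU with a smaller cache are due to Sleator and Tarjan~\cite{sleator}. Lemma~\ref{lemma-lru} is a version of their comparison in which the smaller cache never changes. For the optimum, we cut the sequence into intervals with more than $k$ distinct pages. Mari et al.\ themselves do this for one of their additional PLFU bounds~\cite[Appendix~B]{mari}, choosing the number of pages by probability mass and estimating the expected length of an interval. Lemma~\ref{lemma-opt} is a variant of that argument. Bilardi and Versaci~\cite{bilardi} give a related lower bound in the LRU stack model. Our contribution is to observe that these two ideas, applied at the ranks $2k/3$ and $4k/3$, replace the whole analysis of consecutive phases in~\cite{mari}.

Several other works treat independent requests. Aho, Denning and Ullman~\cite{aho} identified the best online policy. Jelenkovi\'c~\cite{jelenkovic} compared LRU with the best static cache, asymptotically in $k$, for power laws with exponent above one. Vaze and Moharir~\cite{vaze} state bounds against the offline optimum for power-law requests. For a single cache, their Lemma~2 lower bounds its fault rate by $p[k+1:m]$. That estimate holds for online algorithms but can fail offline (see Section~\ref{section-conclusion}), so it cannot replace our Lemma~\ref{lemma-opt}.

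Recently, Kumar, Levin, Naor and Panigrahi~\cite{kumar} obtained the ratios $O(\mathcal H)$ for LFU and $O(\mathcal H^3)$ for LRU. Here $\mathcal H$ is the largest entropy of the distribution conditioned on a set of at most $k$ pages. For a power law of fixed exponent on $m\ge2k$ pages we have $\mathcal H=\Theta(\log k)$, so these bounds do not give a constant ratio.

\paragraph{Organization.}
Section~\ref{section-theory} proves the bounds for general distributions. Sections~\ref{section-power-law} and~\ref{section-multi-core} apply them to power-law and multi-core power-law distributions. Section~\ref{section-conclusion} discusses the scope of the argument. The proofs in Sections~\ref{section-theory}--\ref{section-multi-core} use no outside result.

\section{Theoretical results}
\label{section-theory}
Throughout the paper we set
\[
d=\lceil k/3\rceil,\qquad a=k-d+1,\qquad b=k+d.
\]
Thus $k\le 3d\le k+2$, and the two ranks are $a=\lfloor 2k/3\rfloor+1\le k$ and $b=\lceil 4k/3\rceil\le 2k$.

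\begin{theorem}\label{theorem-main}
In the stochastic input model, if $p[b:m]>0$, then
\[
\roe(\lru)\le 12\cdot\frac{p[a:m]}{p[b:m]}
\qquad\text{and}\qquad
\roe(\plfu)\le 8\cdot\frac{p[a:m]}{p[b:m]}.
\]
\end{theorem}

Theorems~1 and~2 of~\cite{mari} assert that $\roe(\lru)\le16/\Phi$ and $\roe(\plfu)\le32/\Phi$, where
\[
\Phi=\min\left\{\frac{p[\frac{3k}{8}:\frac k2]+p[\frac{3k}{2}:m]}{p[\frac{3k}{8}:m]},\
\frac{p[\frac{11k}{8}:m]}{p[\frac k2:m]}\right\}.
\]
These assertions have content only when $\Phi$ is defined and positive, and then they follow from Theorem~\ref{theorem-main}.

\begin{corollary}\label{corollary-source}
In the stochastic input model, if $\Phi>0$, then $\roe(\lru)\le12/\Phi$ and $\roe(\plfu)\le8/\Phi$.
\end{corollary}
\begin{proof}
Since $a\ge k/2$ and $b\le\lceil 11k/8\rceil$, we have $p[a:m]\le p[\frac k2:m]$ and $p[b:m]\ge p[\frac{11k}{8}:m]>0$. Hence $p[a:m]/p[b:m]\le1/\Phi$.
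\end{proof}

\noindent\textbf{Technical Overview.}
We bound LRU and $\opt$ separately, so they need no common partition into phases. In each case we compare the cost, on every sequence, with the number of requests of a certain kind. Whether a request is of that kind depends only on it and on earlier requests. The optimum's knowledge of the future therefore never enters a probability calculation, and linearity of expectation finishes the proof.

\subsection{Proof of Theorem~\ref{theorem-main}}

\begin{lemma}\label{lemma-lru}
$\E[\lru(\sigma)]\le 3n\cdot p[a:m]+k$.
\end{lemma}
\begin{proof}
Call the pages $1,\dots,k-d$ \emph{hot} and the others \emph{cold}. Let $N$ be the number of requests to cold pages, so that $\E[N]=n\cdot p[a:m]$. Any $k$ distinct pages include at least $d$ cold ones. By~\eqref{eq-lru}, successive faults on the same page are therefore separated by at least $d$ cold requests, and each hot page causes at most $1+N/d$ faults. The cold pages cause at most $N$ faults in total. Thus
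\[
\lru(\sigma)\le N+(k-d)\Big(1+\frac Nd\Big)=\frac kd\,N+k-d\le 3N+k.
\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lemma-opt}
$\E[\opt(\sigma)]\ge \frac n4\cdot p[b:m]-k$.
\end{lemma}
\begin{proof}
Cut $\sigma$ into intervals from left to right, closing an interval as soon as it contains $b$ distinct pages. Call a request \emph{fresh} if its page has not yet appeared in its interval, and let $F$ be the number of fresh requests. There are $\lfloor F/b\rfloor$ closed intervals. Each forces at least $b-k=d$ loads, because at most $k$ of its pages are cached when it begins. As $b\le4d$,
\[
\opt(\sigma)\ge d\,\lfloor F/b\rfloor\ge F/4-k.
\]
Now fix a time $t$ and condition on the requests before $t$. The current interval so far contains at most $b-1$ distinct pages, whose total probability is at most $p[1:b-1]$. So request $t$ is fresh with probability at least $p[b:m]$. Summing over $t$ gives $\E[F]\ge n\cdot p[b:m]$.
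\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-main}]
For LRU, divide the bound of Lemma~\ref{lemma-lru} by that of Lemma~\ref{lemma-opt}, which is positive for large $n$, and let $n\to\infty$. For PLFU, do the same with~\eqref{eq-plfu} in place of Lemma~\ref{lemma-lru}, using $p[k+1:m]\le p[a:m]$.
\end{proof}

\section{The power-law case}
\label{section-power-law}
\noindent\textbf{Definition.}
The \emph{power-law distribution} with exponent $\alpha>0$ is given by $p_i=i^{-\alpha}/\sum_{j=1}^m j^{-\alpha}$.

\begin{theorem}\label{theorem-power}
For independent power-law requests with exponent $\alpha>0$ on $m\ge2k$ pages,
\[
\roe(\lru)\le12(1+2^\alpha)\qquad\text{and}\qquad\roe(\plfu)\le8(1+2^\alpha).
\]
\end{theorem}
\begin{proof}
We use only that the probabilities are positive and nonincreasing, and that
\begin{equation}\label{eq-doubling}
p_i\le 2^\alpha p_j\qquad\text{for all pages $i,j$ with } i\le j\le 2i.
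\end{equation}
Shift the pages $a,\dots,b-1$ by $w=b-a=2d-1$. The inequality $3d\le k+2$ gives both
\[
w\le a\qquad\text{and}\qquad b-1+w=k+3d-2\le 2k\le m.
\]
So each $i\in\{a,\dots,b-1\}$ satisfies $i+w\le2i$ and $b\le i+w\le m$. By~\eqref{eq-doubling},
\[
p[a:b-1]\le 2^\alpha\sum_{i=a}^{b-1}p_{i+w}\le 2^\alpha\, p[b:m].
\]
Hence $p[a:m]\le(1+2^\alpha)\,p[b:m]$. Since $p[b:m]>0$, Theorem~\ref{theorem-main} applies.
\end{proof}

\section{The multi-core power-law case}
\label{section-multi-core}
Let $p$ be the power-law distribution with exponent $\alpha$, and let $\kappa\ge1$ be real. The \emph{multi-core power-law distribution} of~\cite{mari}, which models $\kappa$ cores sharing a cache, is
\[
\tilde p_i=C\cdot g(p_i),\qquad g(x)=1-(1-x)^\kappa,
\]
with $C$ chosen so that the $\tilde p_i$ sum to one.

\begin{theorem}\label{theorem-multi}
For independent multi-core power-law requests with $\alpha>0$ and $\kappa\ge1$ on $m\ge2k$ pages,
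\[
\roe(\lru)\le12(1+2^\alpha)\qquad\text{and}\qquad\roe(\plfu)\le8(1+2^\alpha).
\]
\end{theorem}
\begin{proof}
On $[0,1]$ the function $g$ is strictly increasing and concave, and $g(0)=0$. So the $\tilde p_i$ are positive and nonincreasing, and $g(y)\ge\frac yx\,g(x)$ whenever $0<y\le x\le1$. For $i\le j$ this gives $\tilde p_i/\tilde p_j\le p_i/p_j$. Thus $\tilde p$ inherits~\eqref{eq-doubling} from $p$, and the proof of Theorem~\ref{theorem-power} applies to $\tilde p$.
\end{proof}

The argument in~\cite{mari} approximates $g(p_i)$ by $\kappa p_i$, through an inequality proved there for $\kappa p_i\le1$. Concavity makes that condition unnecessary.

\section{Concluding remarks}
\label{section-conclusion}
The bounds of~\cite{mari} treated here come down to comparing the tail of the distribution at two ranks, one on each side of the cache size. We close with three observations on this comparison.

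\paragraph{FIFO and marking algorithms satisfy the same bounds.}
First-In-First-Out also has property~\eqref{eq-lru}, so Lemma~\ref{lemma-lru} holds for it unchanged. The proof in~\cite{mari} extends to all marking algorithms, and so does ours. Such an algorithm splits $\sigma$ into phases and pays at most $k$ in each, and every phase but the last contains $k$ distinct pages. Every phase but the last thus contains at least $d$ cold requests, and the total cost is at most $k(N/d+1)\le3N+k$. All our bounds for LRU therefore hold for these algorithms too.

\paragraph{Independence can be relaxed.}
Let $0<\lambda\le\mu$. Suppose that, given any history, each page $i$ is requested next with probability between $\lambda p_i$ and $\mu p_i$. The counting steps are unaffected, and now $\E[N]\le\mu n\cdot p[a:m]$ and $\E[F]\ge\lambda n\cdot p[b:m]$. Since PLFU, keeping pages $1,\dots,k$, pays at most $2N+k$, Theorem~\ref{theorem-main} holds with an extra factor $\mu/\lambda$.

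\paragraph{The gap between $b$ and $k$ matters.}
Lemma~\ref{lemma-opt} would be false with $p[k+1:m]$ in place of $p[b:m]$, whatever positive constant replaced $1/4$. For the uniform distribution on $k+1$ pages, the optimum faults at rate only $p[k+1:m]/H_k$, where $H_k$ is the $k$th harmonic number. This is the classical example behind the lower bound for randomized paging; see~\cite{fiat} and~\cite[Section~6]{mari}.

\paragraph{Future directions.}
We fixed $d$ near $k/3$ to keep the proof short, and did not optimize the dependence on $\alpha$. Against the best static cache, the limiting ratio of LRU stays bounded as $\alpha$ grows~\cite{jelenkovic}. It would be interesting to know whether an equally short argument gives a bound against $\opt$ that is independent of $\alpha$ for all $m\ge2k$.

\begin{thebibliography}{9}

\bibitem{aho}
A.~V. Aho, P.~J. Denning, and J.~D. Ullman.
\newblock Principles of optimal page replacement.
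\newblock \emph{Journal of the ACM}, 18(1):80--93, 1971.

\bibitem{bilardi}
G.~Bilardi and F.~Versaci.
\newblock Optimal eviction policies for stochastic address traces.
\newblock arXiv:1109.6643, 2011.

\bibitem{breslau}
L.~Breslau, P.~Cao, L.~Fan, G.~Phillips, and S.~Shenker.
\newblock Web caching and Zipf-like distributions: Evidence and implications.
\newblock In \emph{Proceedings of IEEE INFOCOM}, pages 126--134, 1999.

\bibitem{fiat}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
\newblock Competitive paging algorithms.
\newblock \emph{Journal of Algorithms}, 12(4):685--699, 1991.

\bibitem{jelenkovic}
P.~R. Jelenkovi\'c.
\newblock Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities.
\newblock \emph{Annals of Applied Probability}, 9(2):430--464, 1999.

\bibitem{kumar}
R.~Kumar, R.~Levin, J.~Naor, and D.~Panigrahi.
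\newblock Stochastic caching via subset entropy.
\newblock In \emph{Proceedings of APPROX}, 2026. arXiv:2607.03947.

\bibitem{mari}
M.~Mari, A.~Mukherjee, R.~Ren, and P.~Sankowski.
\newblock Modeling online paging in multi-core systems.
\newblock arXiv preprint, version of January 2024.

\bibitem{sleator}
D.~D. Sleator and R.~E. Tarjan.
\newblock Amortized efficiency of list update and paging rules.
\newblock \emph{Communications of the ACM}, 28(2):202--208, 1985.

\bibitem{vaze}
R.~Vaze and S.~Moharir.
\newblock Paging with multiple caches.
\newblock arXiv:1602.07195, 2016.

\end{thebibliography}

\end{document}
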